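# Random-Rank Conic Pursuit: Accelerated Semidefinite Optimization in Nearly Linear Time per Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that minimizes an $L$-smooth convex function over the $d\times d$ positive semidefinite (PSD) cone by forming positive combinations of PSD matrices of random rank. If a minimizer has trace at most $R$, the expected error after $t$ iterations is $O(LR^2/t^2)$. An iteration costs one gradient and an amortized $\tilde O(d^2)$ arithmetic operations, and the whole run needs polylogarithmically many additional matrix multiplications. The convergence theorems for Random Conic Pursuit and later rank-one methods state the rate $1/t$. To our knowledge, the rate $1/t^2$ has so far required a full spectral computation in every iteration. We assume no low rank, eigengap or strong convexity. The cost bound uses fast matrix multiplication; with classical multiplication it is $\tilde O(d^{5/2})$, against $d^3$ for a projection. We extend the result to constrained programs, and we show that the original guarantee for Random Conic Pursuit can fail when the optimum is singular.

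## 1 Introduction

Semidefinite programs (SDPs) underlie learning methods such as sparse PCA and maximum variance unfolding. They have the form

$$\min_{X\succeq0} f(X)\quad\text{s.t.}\quad g_i(X)\le0,\qquad i=1,\dots,m, \tag{1}$$

with $f$ and the $g_i$ convex. Often these functions and their gradients can be evaluated in $O(d^2)$ time, so that a solver spends most of its effort keeping $X$ in the cone.

Kleiner, Rahimi and Jordan [16] proposed Random Conic Pursuit to avoid that effort. Their method repeatedly combines the current iterate with a random rank-one PSD matrix, an update that takes $O(d^2)$ operations. Their main theorem concerns

$$\min_{X\succeq0}f(X), \tag{2}$$

where $f$ has an $L$-Lipschitz gradient. Assuming bounded iterates, it states an expected error of $\max(\Gamma L,f(X_0)-f(X^*))/t$, with an unspecified $\Gamma$ that may depend on $d$ and $X^*$.

Among other methods for (2), those with cheap steps need many steps, and those with few steps need a projection in each. We obtain both advantages at once. In the table below, $\operatorname{tr}X^*\le R$, the target error is $\epsilon$, $N=\sqrt{LR^2/\epsilon}$, and $\omega=2.38$ is a matrix multiplication exponent. Constants and logarithms are omitted.

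| Method | Gradients | Other arithmetic, for dense gradients |
|---|---|---|
| Rank-one pursuit, conic descent [14, 9] | $N^2$ | $N^2$ eigenvectors, each costing at least $d^2$ |
| Conditional gradient sliding [18] | $N$ | $N^2$ eigenvectors, each costing at least $d^2$ |
| Accelerated projected gradient [21, 2] | $N$ | $Nd^\omega$ |
| **This paper** | $N$ | $Nd^2+d^\omega$ |

Projected methods can replace $R$ by the smaller quantity $\|X^*\|_F$. So can ours. The cost per iteration is then $\tilde O(d^2r^{\omega-2})$, where $r=(\operatorname{tr}X^*)^2/\|X^*\|_F^2\le\operatorname{rank}X^*$.

As in [16], our iterates are feasible because they are positive sums of random PSD matrices. Unlike [16], we build those matrices from gradients, let their ranks vary, and prescribe their weights. Some change is necessary, since the sampler analyzed in [16] can be as slow as $t^{-2/(d-1)}$ (Proposition 3).

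We describe the algorithm first, then its consequences for particular SDPs, and then its analysis.

## 2 Random-Rank Conic Pursuit

We work on the space $\mathbb S^d$ of symmetric matrices, with $d\ge2$. The Frobenius norm is $\|\cdot\|$ and the operator norm is $\|\cdot\|_2$. We write $B_+$ for the projection of $B$ onto the PSD cone.

The algorithm is given $L$, a number of iterations $n$, and positive bounds $\rho\le R\le\sqrt d\,\rho$. Call $U\succeq0$ *admissible* if $\|U\|\le\rho$ and $\operatorname{tr}U\le R$. If only a trace bound is known, take $\rho=R$. Set

$$r=R^2/\rho^2,\quad c=\rho^2/R,\quad \eta=2^{-16}/L,\quad a_t=\eta t,\quad A_t=\eta t(t+1)/2 .$$

The algorithm runs on the slightly penalized objective $F(X)=f(X)+(c/A_n)\operatorname{tr}X$.

There are levels $j=0,\dots,J$, where $J=\lceil\log_4d\rceil$. Each level holds one PSD matrix and has a threshold, a regularizer and a response:

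$$c_j=c\Big(1-\frac jJ\Big),\qquad h_j(Z)=\frac{4^j}{2}\|Z\|^2+c_j\operatorname{tr}Z,\qquad \varphi_j(S)=4^{-j}(S-c_jI)_+ .$$

The response $\varphi_j(S)$ minimizes $h_j(Z)-\langle S,Z\rangle$ over $Z\succeq0$. Let $D_j(S,Z)$ be the suboptimality of $Z\succeq0$ in that problem. With $B=S-c_jI$,

$$D_j(S,Z)=\tfrac12\,4^{-j}\big(\|4^jZ-B\|^2-\|B_+-B\|^2\big). \tag{3}$$

The weights and sampling probabilities are

$$w_j=2^{j+7},\qquad b_{j,t}=\eta\big[w_j+(t-1)\min(w_j,t/4)\big],\qquad p_{j,t}=2a_t/b_{j,t}.$$

Once $t\ge4w_j$, we simply have $p_{j,t}=2^{-j-6}$.

> **Algorithm 1: Random-Rank Conic Pursuit**
>
> Set $X_0=S_0=0$ and $Z_{j,0}=0$ for all $j$. For $t=1,\dots,n$:
>
> 1. Set $Y_t=\big(A_{t-1}X_{t-1}+a_t\sum_jZ_{j,t-1}\big)/A_t$.
> 2. Set $G_t=\nabla F(Y_t)$ and $S_t=S_{t-1}-a_tG_t$.
> 3. Draw at most one level, choosing $j$ with probability $p_{j,t}$. Levels not drawn keep their matrices.
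> 4. For the level drawn, compute $Z_{j,t}\succeq0$ with $D_j(S_t,Z_{j,t})\le\delta_t^2$, where $\delta_t=c^2/\big(6nd(c+a_t\|G_t\|)\big)$.
> 5. Set $X_t=Y_t+\sum_j(b_{j,t}/A_t)(Z_{j,t}-Z_{j,t-1})$.
>
> Return $X_n$.

The design rests on two observations, which Section 4 makes precise. First, level $j$ responds to $S_t$ with slope $4^{-j}$, so an accelerated method needs to refresh it only about once in $2^j$ iterations. Second, the thresholds are staggered. Each eigenvector used by level $j$ contributes about $4^{-j}c/J$ to the trace of the response of level $j+1$. The total trace is $O(R)$ on average, so level $j$ typically has rank $\tilde O(4^jr)$.

High ranks are therefore drawn rarely. Multiplying by a block of $4^j$ vectors costs $O(d^22^j)$ when $\omega\le5/2$, and the probability $2^{-j}$ offsets this cost.

## 3 Applications

Our results are complexity bounds, and we report no experiments. This section uses the following case of Theorem 2, in which $\rho=R$ and $\omega=2.38$.

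**(G)** Using $\tilde O(n)$ evaluations of $f$ and $\nabla f$ and $\tilde O(nd^2+d^\omega)$ operations, with $n=1+\sqrt{LR^2/\epsilon}$, the solver either reports failure or returns $X\succeq0$ with
$$f(X)\le\min\{f(U):U\succeq0,\ \operatorname{tr}U\le R\}+\epsilon .$$
If (2) has a minimizer of trace at most $R$, failure has probability at most $\zeta$. The cost is polylogarithmic in $1/\zeta$.

The conclusions below hold with high probability.

### 3.1 Maximum Variance Unfolding

Take a connected neighborhood graph on $d$ points, with maximum degree $\Delta$ and squared edge lengths $q_{il}$. The formulation used in [16] minimizes

$$f_0(X)=\nu\sum_{i\sim l}(X_{ii}+X_{ll}-2X_{il}-q_{il})^2-\operatorname{tr}X$$

over $X\succeq0$ with $\mathbf 1'X\mathbf 1=0$. With $\Pi=I-\mathbf 1\mathbf 1'/d$, this is problem (2) for $f(X)=f_0(\Pi X\Pi)$, and we output $\Pi X\Pi$.

The Gram matrix of the edge matrices $(e_i-e_l)(e_i-e_l)'$ has row sums at most $2\Delta+2$, so we may take $L=4\nu(\Delta+1)$. A gradient costs $O(d^2)$. The total cost is $\tilde O(d^2R\sqrt{\nu\Delta/\epsilon}+d^\omega)$.

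### 3.2 Trace Constraints and Sparse PCA

*A convex $L$-smooth function can be minimized to accuracy $\epsilon$ over $\{X\succeq0:\operatorname{tr}X=1\}$ with $\tilde O(\sqrt{L/\epsilon}+\sqrt d)$ evaluations and $\tilde O(d^2\sqrt{L/\epsilon}+d^{5/2})$ operations.*

To prove this, define

$$f_\nu(X)=f(X)+\nu\operatorname{tr}X+\tfrac\epsilon2(\operatorname{tr}X-1)^2,$$

which is $(L+\epsilon d)$-smooth. Its minimum over PSD matrices of trace $s$ is an $\epsilon$-strongly convex function of $s\ge0$. The minimizer $s_\nu$ of that function is thus $(1/\epsilon)$-Lipschitz in $\nu$.

Apply (G) to $f_\nu$ with $R=3$ and accuracy $\epsilon/8$. By a union bound, we may assume that no call with $s_\nu\le3$ fails. Call $\nu$ *high* if the call returns a matrix $X_\nu$ of trace below $1$, and *low* otherwise.

If $\operatorname{tr}X_\nu\le3$ or $s_\nu\le3$, strong convexity gives $|\operatorname{tr}X_\nu-\min(s_\nu,3)|\le1/2$. Hence every high $\nu$ has $s_\nu\le3/2$.

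Let $\nu_0=\|\nabla f(0)\|+2L+\epsilon$. Then $\nabla f_{\nu_0}(0)\succeq0$, so $s_{\nu_0}=0$ and $\nu_0$ is high. Also $\nabla f_{-\nu_0}(X)\prec0$ for every PSD $X$ of trace at most $3/2$, so $-\nu_0$ is low.

Bisection finds a low $\nu$ and a high $\nu'$ with $0\le\nu'-\nu\le\epsilon$. Then $s_\nu\le5/2$, so the low call returned a matrix, whose trace is at least $1$. Let $f^*$ be the constrained optimum. Both calls satisfy $f(X_\nu)+\nu(\operatorname{tr}X_\nu-1)\le f^*+\epsilon/8$ for their respective multipliers. The convex combination of the two matrices that has trace $1$ therefore has value at most $f^*+\epsilon/8+(\nu'-\nu)$. Rescaling $\epsilon$ completes the proof.

The sparse PCA relaxation minimizes $\lambda\sum_{i,l}|X_{il}|-\langle C,X\rangle$ over this set. Replace each absolute value by a Huber function of width $\epsilon/(\lambda d^2)$. This changes the objective by at most $\epsilon/2$ and gives $L=\lambda^2d^2/\epsilon$. For $\epsilon\le\lambda$, the cost is $\tilde O(\lambda d^3/\epsilon)$. The specialized solver DSPCA [7] has the bound $\tilde O(\lambda d^{\omega+1}/\epsilon)$ when it also uses fast multiplication.

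### 3.3 General Inequality Constraints

Convergence under the constraints of (1) was left open in [16]. For our method it follows by smoothing [21]. Assume the following.

- Each $g_i$ is $M$-Lipschitz and $L_g$-smooth, as affine functions are.
- Some solution $X^*$, of value $f^*$, has trace at most $R$.
- We know $\hat X\succeq0$ with all $g_i(\hat X)\le-\beta<0$, and a positive $\lambda\ge(f(\hat X)-f^*)/\beta$.

With $\tau=\epsilon/(\lambda\ln(m+1))$, define

$$\tilde f(X)=f(X)+\lambda\tau\ln\Big(1+\sum_ie^{g_i(X)/\tau}\Big)+\frac\epsilon R\operatorname{tr}X .$$

Given $X\succeq0$, let $v=\max(0,\max_ig_i(X))$. The matrix $X^\circ=(\beta X+v\hat X)/(\beta+v)$ is feasible for (1), and convexity gives

$$0\le f(X^\circ)-f^*\le f(X)-f^*+\lambda v\le\tilde f(X)-f^*-\frac\epsilon R\operatorname{tr}X .$$

Since $\tilde f(X^*)\le f^*+2\epsilon$, the function $\tilde f$ has a PSD minimizer of trace at most $2R$. Any $\epsilon$-minimizer $X$ gives a feasible $X^\circ$ with error at most $3\epsilon$. The function $\tilde f$ is $(L+\lambda L_g+\lambda M^2/\tau)$-smooth. So (G) solves (1) with $\tilde O(n)$ evaluations of the problem functions and their gradients, and $\tilde O(n(d^2+m)+d^\omega)$ operations beyond forming $\nabla\tilde f$, where

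$$n=1+R\sqrt{(L+\lambda L_g)/\epsilon}+\lambda MR\sqrt{\ln(m+1)}/\epsilon .$$

## 4 Analysis

We first bound the error and the ranks, and then convert the rank bound into running time.

Let $k_{j,t}$ be the number of eigenvalues of $S_t$ above $c_j-c/(2J)$. It is at least the rank of $\varphi_j(S_t)$. Let $k_t=k_{j,t}$ if level $j$ is drawn at iteration $t$, and $k_t=0$ if no level is drawn.

**Theorem 1** (Convergence rate and ranks of Random-Rank Conic Pursuit). *Let $f:\mathbb S^d\to\mathbb R$ be convex with $L$-Lipschitz gradient, and suppose that (2) has an admissible minimizer $X^*$. Then all iterates of Algorithm 1 are PSD, and for $1\le t\le n$,*

$$\mathbb Ef(X_t)-f(X^*)\le\frac{2^{19}L\rho^2}{t(t+1)}. \tag{4}$$

*Moreover, there is an absolute constant $C$ such that, for $0<\gamma\le1/2$,*

$$\sum_{t=1}^n\mathbb E\,k_t^\gamma\le CJ^{3/2}(1+\ln n)\,(nr^\gamma+d^\gamma). \tag{5}$$

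*Proof.* **The weights.** We claim that

$$\sum_jp_{j,t}\le1,\qquad p_{j,t}\le\frac2{w_j}+\frac{16}t,\qquad b_{j,t}-b_{j,t-1}\le\frac{a_t}2\quad(t\ge2). \tag{6}$$

If $t=1$ or $t\ge4w_j$, then $p_{j,t}=2/w_j$. Otherwise $b_{j,t}\ge\eta(w_j+t^2/8)$, so $p_{j,t}\le\min(16/t,\sqrt{8/w_j})$. In both cases $p_{j,t}\le2^{-j/2}/4$, and these numbers sum to less than $1$. The increment $b_{j,t}-b_{j,t-1}$ equals $\eta w_j\le a_t/4$ if $t-1\ge4w_j$. Otherwise it is at most $\eta(t-1)/2$. This proves (6).

Since $b_{j,t}\le\eta tw_j$, we also have

$$\frac{Lb_{j,t}^2}{2A_t}\le L\eta w_j^2=4^{j-1}. \tag{7}$$

**Feasibility.** Write $Z_t=\sum_jZ_{j,t}$. Summing steps 1 and 5 over time and using (6),

$$A_tX_t=\sum_j\Big[b_{j,t}Z_{j,t}+\sum_{s=2}^t(a_s+b_{j,s-1}-b_{j,s})Z_{j,s-1}\Big]\succeq\frac12\sum_{s=1}^ta_sZ_{s-1}\succeq0. \tag{8}$$

Hence $X_t$ and $Y_t$ are PSD.

**The potential.** We use the standard inequalities [20, Theorem 2.1.5]

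$$\frac1{2L}\|\nabla F(X)-\nabla F(Y)\|^2\le F(X)-F(Y)-\langle\nabla F(Y),X-Y\rangle\le\frac L2\|X-Y\|^2. \tag{9}$$

The function $h_j$ is $4^j$-strongly convex, and $D_j(S,Z)=h_j(Z)+\max_{W\succeq0}\{\langle S,W-Z\rangle-h_j(W)\}$. These two facts give, respectively,

$$D_j(S,Z)\ge\frac{4^j}2\|Z-\varphi_j(S)\|^2,\qquad D_j(\tilde S,Z)\ge D_j(S,Z)+\langle\tilde S-S,\varphi_j(S)-Z\rangle. \tag{10}$$

Let $\ell_t(X)=F(Y_t)+\langle G_t,X-Y_t\rangle$, which is a lower bound on $F$. For PSD matrices $W_0,\dots,W_J$ define

$$\mu_t(W_0,\dots,W_J)=\sum_{s\le t}a_s\ell_s\Big(\sum_jW_j\Big)+\sum_jh_j(W_j),$$

and let $\mu_t^*$ be its minimum. The function separates over levels, so

$$\mu_t(W_0,\dots,W_J)=\mu_t^*+\sum_jD_j(S_t,W_j).$$

Our potential is

$$\Psi_t=A_tF(X_t)-\mu_t^*+\sum_jD_j(S_t,Z_{j,t}),\qquad\Psi_0=0.$$

For fixed $n$ all these quantities are bounded, so their expectations exist.

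**One iteration.** Let $\mathbb E_t$ condition on everything before the level is drawn at iteration $t$. Put

$$D_j^-=D_j(S_{t-1},Z_{j,t-1}),\quad D_j^+=D_j(S_t,Z_{j,t-1}),\quad u_t=\frac{A_{t-1}}{2L}\|G_t-\nabla F(X_{t-1})\|^2 .$$

Step 1 and (9) give

$$A_tF(Y_t)=A_{t-1}\ell_t(X_{t-1})+a_t\ell_t(Z_{t-1})\le A_{t-1}F(X_{t-1})-u_t+a_t\ell_t(Z_{t-1}).$$

Evaluating $\mu_t-\mu_{t-1}$ at the matrices $Z_{j,t-1}$ shows that $a_t\ell_t(Z_{t-1})=\mu_t^*-\mu_{t-1}^*+\sum_j(D_j^+-D_j^-)$. Therefore

$$A_tF(Y_t)-\mu_t^*\le\Psi_{t-1}-u_t+\sum_j(D_j^+-2D_j^-). \tag{11}$$

Suppose that level $j$ is drawn, and let $\Delta_j=Z_{j,t}-Z_{j,t-1}$. By (10), $\|Z_{j,t}-\varphi_j(S_t)\|\le\sqrt2\,2^{-j}\delta_t$. Using (10) again, with $S_{t-1}-S_t=a_tG_t$, we obtain

$$a_t\langle G_t,\Delta_j\rangle\le D_j^--D_j^++\sqrt2\,2^{-j}\delta_ta_t\|G_t\|,\qquad\|\Delta_j\|^2\le4^{1-j}(D_j^++\delta_t^2).$$

By (9) and (7),

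$$A_tF(X_t)\le A_tF(Y_t)+b_{j,t}\langle G_t,\Delta_j\rangle+D_j^++\delta_t^2.$$

If no level is drawn, then $X_t=Y_t$. Since $p_{j,t}b_{j,t}=2a_t$, averaging gives

$$\mathbb E_tA_tF(X_t)\le A_tF(Y_t)+\sum_j\big[2(D_j^--D_j^+)+p_{j,t}D_j^+\big]+\delta_t^2+6\delta_ta_t\|G_t\|. \tag{12}$$

We also have

$$\mathbb E_t\sum_jD_j(S_t,Z_{j,t})\le\sum_j(1-p_{j,t})D_j^++\delta_t^2. \tag{13}$$

When we add (11), (12) and (13), every $D_j^+$ and $D_j^-$ cancels. What remains is

$$\mathbb E_t\Psi_t+u_t\le\Psi_{t-1}+2\delta_t^2+6\delta_ta_t\|G_t\|\le\Psi_{t-1}+c^2/n .$$

Hence

$$\mathbb E[\Psi_t+u_t]\le c^2\le\rho^2. \tag{14}$$

**The rate.** We have $\mu_t^*\le\mu_t(X^*,0,\dots,0)\le A_tF(X^*)+h_0(X^*)$. Substituting this into (14) and using $cR=\rho^2$,

$$\mathbb E\Big[A_t\big(f(X_t)-f(X^*)\big)+\frac{cA_t}{A_n}\operatorname{tr}X_t+u_t\Big]\le\tfrac12\|X^*\|^2+2c\operatorname{tr}X^*+\rho^2\le4\rho^2. \tag{15}$$

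All three terms on the left are nonnegative. This proves (4). It also gives $\mathbb E\operatorname{tr}X_n\le4\rho^2/c=4rc$.

**The ranks.** Let $T_t=\sum_j\operatorname{tr}\varphi_j(S_t)$. A refreshed matrix $Z_{j,t}$ has trace at least $\operatorname{tr}\varphi_j(S_t)-\sqrt{2d}\,2^{-j}\delta_t$, and these errors sum over $j$ to at most $c$. Steps 1 and 5 therefore give

$$\mathbb E_t\operatorname{tr}(A_tX_t-A_{t-1}X_{t-1})\ge2a_t(T_t-c)-a_t\operatorname{tr}Z_{t-1}.$$

Summing over $t$ and using (8), we get $2\sum_ta_t\mathbb E(T_t-c)\le3A_n\mathbb E\operatorname{tr}X_n$. Thus $\sum_tt\,\mathbb ET_t\le7rcn^2$.

For $j<J$, each eigenvalue counted by $k_{j,t}$ exceeds $c_{j+1}+c/(2J)$. It contributes at least $4^{-j}c/(8J)$ to $\operatorname{tr}\varphi_{j+1}(S_t)$. For $j=J$ we have $k_{J,t}\le d\le4^J$. So for every level,

$$k_{j,t}\le4^jK_t,\qquad K_t:=1+8JT_t/c,\qquad\sum_tt\,\mathbb EK_t\le57Jrn^2.$$

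By Cauchy–Schwarz, $\sum_t\mathbb E\sqrt{K_t}\le n\sqrt{57Jr(1+\ln n)}$. Jensen's inequality then gives

$$\sum_t\mathbb EK_t^\gamma\le n\big(57Jr(1+\ln n)\big)^\gamma.$$

Finally, (6) and $4^{j\gamma}\le2^j$ give

$$\mathbb E_tk_t^\gamma\le\sum_j\Big(\frac2{w_j}2^jK_t^\gamma+\frac{16}td^\gamma\Big)=(J+1)\Big(\frac{K_t^\gamma}{64}+\frac{16d^\gamma}t\Big).$$

Summing over $t$ proves (5). □

Small rank does not by itself make step 4 cheap. The norm of $S_t$ can grow like $t^2$, so the usual bounds for an unpreconditioned eigensolver deteriorate as the run proceeds. However, $S_t/A_t$ moves slowly, which lets us maintain preconditioners by low-rank updates.

We count exact arithmetic operations, square roots, comparisons, and uniform or Gaussian samples at unit cost. Let $\omega\in(2,3]$ be any exponent for which $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations. The value $\omega=2.38$ is valid [6]. The notation $\tilde O$ hides a polynomial in the logarithms of $n$, $d$, $1/\zeta$ and $2+\|\nabla f(0)\|/(L\rho)$.

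**Theorem 2** (Arithmetic cost). *Let $f$ be convex with $L$-Lipschitz gradient, let $\epsilon>0$ and $0<\zeta\le1/2$, and put $\gamma=\min(\omega-2,1/2)$. With $n=O(1+\sqrt{L\rho^2/\epsilon})$, there is a procedure that uses $O(n\log(1/\zeta))$ evaluations of $f$ and $\nabla f$, $\tilde O(d^2)$ memory, and*

$$\tilde O\big(n\,d^{\omega-\gamma}r^\gamma+d^\omega\big) \tag{16}$$

*further operations. It either reports failure or returns $X\succeq0$ with $f(X)\le f(U)+\epsilon$ for every admissible $U$. If (2) has an admissible minimizer, failure has probability at most $\zeta$.*

The proof is in the supplementary material below. When $\rho=R$, the cost is $\tilde O(nd^2+d^\omega)$ for $\omega\le5/2$, and $\tilde O(nd^{5/2}+d^3)$ for classical multiplication.

We now return to the algorithm of [16]. It draws $x_t\sim\mathcal N(0,(1-\kappa)X_{t-1}+\kappa I)$ and minimizes $f$ over the cone spanned by $X_{t-1}$ and $x_tx_t'$. The proof of its rate reweights the sample by the density of $\mathcal N(0,X^*)$. That density does not exist when $X^*$ is singular, and the conclusion can then fail.

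**Proposition 3.** *Let $f(X)=\frac12(\operatorname{tr}X-1)^2+\operatorname{tr}X-X_{11}$, $X_0=I/d$ and $\kappa\in(0,1)$. The iterates of Random Conic Pursuit are bounded, and $\mathbb Ef(X_t)-f(X^*)\ge c_{d,\kappa}\,t^{-2/(d-1)}$ for some $c_{d,\kappa}>0$. For $d\ge4$, the error is therefore not $O(1/t)$.*

*Proof.* The minimum is $0$, attained at $e_1e_1'$. Monotonicity gives $f(X_t)<1$ and hence $\operatorname{tr}X_t<3$. Every sampling covariance thus lies between $\kappa I$ and $3I$, and the sampling density is at most $(3/\kappa)^{d/2}$ times that of $\mathcal N(0,3I)$.

By the area of a spherical cap, the event $\sin^2\angle(x_s,e_1)<\tau$ has conditional probability at most $C\tau^{(d-1)/2}$, where $C=C(d,\kappa)$. Take $\tau=\min\{1/2,(2Ct)^{-2/(d-1)}\}$. With probability at least $1/2$, this event occurs for none of the first $t$ samples.

In that case $X_0$ and every $x_sx_s'$ satisfy $\operatorname{tr}X-X_{11}\ge\tau\operatorname{tr}X$. So does their nonnegative combination $X_t$. Hence $f(X_t)\ge\min_s\{\frac12(s-1)^2+\tau s\}\ge\tau/2$. □

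## 5 Related Work

The closest successor to Random Conic Pursuit is the conic descent method of Duchi, Hinder, Naber and Ye [9]. Like Hazan's method [14], it chooses each rank-one term by an eigenvector computation and has a dimension-free $1/t$ rate. Conditional gradient sliding [18] reduces the number of gradients but not the number of eigenvectors. Rank-one sketches of the matrix exponential [4] give rates of order $1/\sqrt t$.

Low-rank steps are known to do better under further assumptions. These include strong convexity with a low-rank optimum [1], an eigengap with a warm start [11], and growth or complementarity conditions [12, 25]. Several of these works prove linear rates, which we do not. Accelerated methods that need no such assumptions [21, 22, 2] compute a projection or a matrix exponential in every iteration.

Algorithm 1 builds on Nesterov's accelerated scheme with accumulated gradients [21]. The use of corrections inversely proportional to a sampling probability, and the feasibility argument (8), come from accelerated coordinate descent [10, 26]. Including stale terms in the potential follows variance reduction [8]. Evaluating terms at frequencies set by their smoothness is the idea of gradient sliding [17]. The sum $\sum_j\varphi_j$ can be viewed as a piecewise linear substitute for the matrix exponential of [22]. Our contribution is the decomposition into staggered levels driven by one gradient sum, together with the rank bound (5) and its consequence (16).

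The implementation adapts lazy inverse maintenance from interior point methods [5, 15], with a binary schedule as in [19]. It also uses randomized subspace iteration [13] and rational filtering [24], with geometrically spaced nodes in the manner of Newman [23].

## 6 Conclusion

Smooth convex optimization over the PSD cone admits the accelerated rate at an amortized cost nearly linear in the number of matrix entries. The method needs gradients and bounds on $L$ and on the size of a solution. Its constants are large, and we have not analyzed rounding errors. Rank-one methods may remain preferable at low accuracy or when gradients are sparse. We do not know whether $\tilde O(d^2)$ per iteration is possible with classical matrix multiplication.

## References

[1] Z. Allen-Zhu, E. Hazan, W. Hu, and Y. Li. Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls. *NIPS*, 2017.

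[2] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sciences*, 2009.

[3] P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[4] Y. Carmon, J. Duchi, A. Sidford, and K. Tian. A rank-1 sketch for matrix multiplicative weights. *COLT*, 2019.

[5] M. B. Cohen, Y. T. Lee, and Z. Song. Solving linear programs in the current matrix multiplication time. *STOC*, 2019.

[6] D. Coppersmith and S. Winograd. Matrix multiplication via arithmetic progressions. *J. Symbolic Computation*, 1990.

[7] A. d'Aspremont, L. El Ghaoui, M. I. Jordan, and G. Lanckriet. A direct formulation for sparse PCA using semidefinite programming. *SIAM Review*, 2007.

[8] A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NIPS*, 2014.

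[9] J. Duchi, O. Hinder, A. Naber, and Y. Ye. Conic descent and its application to memory-efficient optimization over positive semidefinite matrices. *NeurIPS*, 2020.

[10] O. Fercoq and P. Richtárik. Accelerated, parallel, and proximal coordinate descent. *SIAM J. Optimization*, 2015.

[11] D. Garber. On the convergence of projected-gradient methods with low-rank projections for smooth convex minimization over trace-norm balls and related problems. *SIAM J. Optimization*, 2021.

[12] D. Garber. Linear convergence of a Frank-Wolfe-type method over the spectrahedron without strict complementarity. arXiv:2608.09569, 2026.

[13] N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

[14] E. Hazan. Sparse approximate solutions to semidefinite programs. *LATIN*, 2008.

[15] H. Jiang, T. Kathuria, Y. T. Lee, S. Padmanabhan, and Z. Song. A faster interior point method for semidefinite programming. *FOCS*, 2020.

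[16] A. Kleiner, A. Rahimi, and M. I. Jordan. Random Conic Pursuit for semidefinite programming. *NIPS*, 2010.

[17] G. Lan and Y. Ouyang. Accelerated gradient sliding for structured convex optimization. *Computational Optimization and Applications*, 2022.

[18] G. Lan and Y. Zhou. Conditional gradient sliding for convex optimization. *SIAM J. Optimization*, 2016.

[19] Y. T. Lee and S. Vempala. Tutorial on the robust interior point method. arXiv:2108.04734, 2021.

[20] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[21] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.

[22] Y. Nesterov. Smoothing technique and its applications in semidefinite optimization. *Mathematical Programming*, 2007.

[23] D. J. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 1964.

[24] E. Polizzi. Density-matrix-based algorithm for solving eigenvalue problems. *Physical Review B*, 2009.

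[25] H. Qi, H. Wang, and L. Zhang. Rank-adaptive and linearly convergent Frank–Wolfe method over spectrahedron via nonconvex oracle. arXiv:2609.08522, 2026.

[26] Z. Qu and P. Richtárik. Coordinate descent with arbitrary sampling I: Algorithms and complexity. *Optimization Methods and Software*, 2016.

## Supplementary Material: Proof of Theorem 2

Define

$$\mathcal M(k)=d^2\min(d,1+k)^{\omega-2}\le d^{\omega-\gamma}(1+k)^\gamma. \tag{17}$$

By splitting into square blocks, a matrix product with dimensions $d,d,k$ in any order costs $O(\mathcal M(k))$. Inverting a $k\times k$ matrix, and finding an orthonormal basis for the range of a $d\times k$ matrix, cost no more [3, Chapter 16].

### A.1 Finding a dominant subspace

The first lemma is standard subspace iteration [13]. We include the argument in the form we need.

**Lemma 4.** *Suppose that $B\in\mathbb R^{d\times d}$ has at most $k$ singular values above $\theta$. Given $\theta$ and $\zeta$ but not $k$, one can find, with probability at least $1-\zeta$, a matrix $Q$ with at most $2k+1$ orthonormal columns such that $\|(I-QQ')B\|_2\le4\theta$. On that event, the cost is $\tilde O(1)$ products of $B$ or $B'$ with at most $2k+1$ vectors, plus $\tilde O(\mathcal M(k))$ operations.*

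*Proof.* Let $q$ be a sufficiently large integer of order $\log(d/\zeta)$, and let $C=(BB')^q$. For $l=1,2,4,\dots$, capped at $d$, draw a Gaussian $d\times l$ matrix $\Omega$. Let $Q$ be an orthonormal basis of the range of $C\Omega$, and put $E=(I-QQ')B$. Draw a Gaussian vector $x$, and stop if $\|(E'E)^qx\|^{1/(2q)}\le3\theta$.

Let $v$ be a top right singular vector of $E$. Then $\|(E'E)^qx\|$ lies between $|v'x|\,\|E\|_2^{2q}$ and $\|x\|\,\|E\|_2^{2q}$. With probability at least $1-\zeta/2$, every test statistic is therefore within a factor $4/3$ of $\|E\|_2$. In that case we stop only if $\|E\|_2\le4\theta$, and we do stop if $\|E\|_2\le2\theta$.

Consider the first $l\ge k$. In an ordered eigenbasis write $C=\operatorname{diag}(C_1,C_2)$ and $\Omega=(\Omega_1;\Omega_2)$, with $C_1$ and $\Omega_1$ of size $l\times l$. Then

$$\|(I-QQ')C\|_2\le\|C-C\Omega\,[\Omega_1^{-1},0]\|_2\le\theta^{2q}\big(1+\|\Omega_2\Omega_1^{-1}\|_2\big).$$

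The norm of each row of $\Omega_1^{-1}$ is distributed as $1/|\mathcal N(0,1)|$. So with probability at least $1-\zeta/2$, the last factor is polynomial in $d/\zeta$, and hence at most $2^{2q}$. For a unit vector $y$ orthogonal to $Q$, Jensen's inequality now gives $\|B'y\|^{2q}\le y'Cy\le(2\theta)^{2q}$. Thus $\|E\|_2\le2\theta$. □

We also need positive parts of explicit matrices. For symmetric $B$, start from $H=(1+\|B\|)I$ and iterate Heron's rule

$$H\leftarrow\tfrac12(H+H^{-1}B^2). \tag{18}$$

These matrices are positive definite and commute with $B$. On an eigenvalue $b$, the error $h-|b|$ becomes $(h-|b|)^2/(2h)$, so it stays nonnegative and at least halves. Hence $(H+B)/2$ is PSD and converges geometrically to $B_+$ from above.

### A.2 Positive parts along a path

For an integer $i\ge1$, let $i^-$ be $i$ with its lowest nonzero binary digit cleared.

**Lemma 5.** *Symmetric matrices $M_0,\dots,M_{N-1}$ of norm at most $\Lambda_0$ arrive one at a time, and may depend on earlier answers. After each $M_i$, one threshold $\vartheta_i\in[0,\Theta]$ may be queried. Let $\hat k_i$ be the number of eigenvalues of $M_i$ above $\vartheta_i-2$, or $0$ if there is no query.*

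*Given $\xi>0$, one can answer every query with a PSD matrix $W$ so that the following holds with probability at least $1-\zeta$. Every answer satisfies*

$$\|W-B\|\le\|B_+-B\|+\xi,\qquad B=M_i-\vartheta_iI,$$

*and the total cost is*

$$(1+\Theta)\,\tilde O\Big(d^\omega+\sum_i\mathcal M(\hat k_i)+\sum_{i\ge1}\mathcal M\big(\|M_i-M_{i^-}\|^2\big)\Big). \tag{19}$$

*The memory used is $(1+\Theta)\tilde O(d^2)$. Here $\tilde O$ also hides logarithms of $N$, $\Lambda_0$, $\Theta$ and $1/\xi$.*

*Proof.* We call Lemma 4 at most $2N$ times, each with fresh randomness and failure probability $\zeta/(2N)$. Assume that all calls succeed.

**Maintaining resolvents.** Set $\tilde M_0=M_0$. For $i\ge1$, apply Lemma 4 to $E=M_i-M_{i^-}$ with $\theta=1/(16(1+\log_2N))$. This matrix has at most $\|E\|^2/\theta^2$ singular values above $\theta$. Put

$$\tilde M_i=\tilde M_{i^-}+QCQ',\qquad C=Q'EQ .$$

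Each such approximation has error $\|E-QCQ'\|_2\le8\theta$. One error is incurred for each nonzero binary digit of $i$, so $\|M_i-\tilde M_i\|_2\le1/2$.

Let $K\ge1$ be the least integer with $2^{K+1}\ge\Lambda_0+\Theta$. Consider the complex shifts $z=v+2^l\sqrt{-1}$, for integers $0\le v\le\Theta$ and $0\le l\le K$. For each of them we store $\mathcal R_i=(\tilde M_i-zI)^{-1}$, which exists because $z$ is not real.

We compute $\mathcal R_0$ directly, and the others by Woodbury's identity:

$$\mathcal R_i=\mathcal R_{i^-}-\mathcal R_{i^-}Q\,(I+CQ'\mathcal R_{i^-}Q)^{-1}CQ'\mathcal R_{i^-}.$$

This accounts for the first and last terms of (19). Only the data at indices $i,i^-,(i^-)^-,\dots,0$ need be kept, which gives the memory bound.

Since $\|\mathcal R_i\|_2\le2^{-l}\le1$, the series

$$(M_i-zI)^{-1}=\sum_{s\ge0}\big[\mathcal R_i(\tilde M_i-M_i)\big]^s\mathcal R_i \tag{20}$$

converges with ratio at most $1/2$.

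**Answering a query.** Let $v=\lfloor\vartheta_i\rfloor$. For an integer $q\ge1$ define

$$\pi(x)=\prod_{l=0}^K\left(\frac{(x+2^l)^2}{x^2+4^l}\right)^q=\prod_{l=0}^K\left(1+2^{l+1}\operatorname{Re}\frac1{x-2^l\sqrt{-1}}\right)^q .$$

Each expression in parentheses lies in $[1,2]$ for $x\ge0$ and in $[0,1]$ for $x\le0$. The $l$-th one is at most $1/5$ on $[-2^{l+1},-2^l]$. Hence $\pi\ge1$ on $[0,\infty)$ and $0\le\pi\le5^{-q}$ on $[-2^{K+1},-1]$. It follows that $\Pi=\pi(M_i-vI)$ has at most $\hat k_i$ singular values above $5^{-q}$.

Truncate (20) after $s\ge2$ terms in each of the $q(K+1)$ factors. Each factor changes by at most $2^{2-s}$ and has operator norm at most $3$. Taking $s=O(qK)$ therefore defines a real matrix $\tilde\Pi$ with $\|\tilde\Pi-\Pi\|_2\le5^{-q}$. We can apply $\tilde\Pi$ or its transpose to $k$ vectors in $\tilde O(\mathcal M(k))$ operations.

Apply Lemma 4 to $\tilde\Pi$ with $\theta=2\cdot5^{-q}$, and let $P=QQ'$. Then $\|(I-P)\Pi\|_2\le9\cdot5^{-q}$. The eigenvalues of $\Pi$ are at least $1$ on the range of $B_+$, so

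$$\|(I-P)B_+\|\le9\cdot5^{-q}\|B\|,\qquad\|B_+-PB_+P\|\le18\cdot5^{-q}\|B\|.$$

A logarithmic $q$ makes the last bound at most $\xi/2$.

Among PSD matrices with range inside that of $Q$, the closest to $B$ is $Q(Q'BQ)_+Q'$. It is at least as close as $PB_+P$, so its distance from $B$ is at most $\|B_+-B\|+\xi/2$. We approximate it to within $\xi/2$ by applying (18) to $Q'BQ$.

The query costs $\tilde O(\mathcal M(\hat k_i))$. Its answer is PSD even if a call to Lemma 4 has failed. □

### A.3 The gradient average moves slowly

Suppose that $X^*$ is an admissible minimizer, and let $G^*=\nabla F(X^*)$. Inequality (9) for $f$, together with the optimality of $X^*$, gives

$$\|\nabla F(X)-G^*\|^2\le2L\big(f(X)-f(X^*)\big)\qquad\text{for }X\succeq0.$$

For $t\ge2$, use (15) to bound both $\mathbb Eu_t$ and the expected error of $X_{t-1}$. This yields $\mathbb E\|G_t-G^*\|^2\le32L\rho^2/A_{t-1}$. Since $a_t^2/A_{t-1}\le4\eta$,

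$$\mathbb E\,a_t\|G_t-G^*\|\le\rho. \tag{21}$$

The same holds for $t=1$, because $Y_1=0$ and so $\|G_1-G^*\|\le L\rho$.

For $t\ge2$ we have $a_t/A_{t-1}=2/(t-1)$, and therefore

$$A_t\Big(\frac{S_t}{A_t}-\frac{S_{t-1}}{A_{t-1}}\Big)=-a_t(G_t-G^*)+\frac2{t-1}\sum_{s<t}a_s(G_s-G^*).$$

By (21),

$$A_t\,\mathbb E\Big\|\frac{S_t}{A_t}-\frac{S_{t-1}}{A_{t-1}}\Big\|\le3\rho. \tag{22}$$

### A.4 Completing the proof

Let $n$ be the least integer with $A_n\ge50\rho^2/\epsilon$. We describe one trial.

**Implementing step 4.** Abort as soon as $\sum_{s\le t}a_s\|G_s\|$ exceeds

$$\Lambda=20n\rho+A_n(\|G_1\|+L\rho).$$

The ratio $\Lambda/c$ is bounded by a polynomial in $n$, $d$ and $\|\nabla f(0)\|/(L\rho)$.

Divide the iterations into epochs $N\le t<2N$, for $N=1,2,4,\dots$. In each epoch, start Lemma 5 afresh on the matrices

$$M_{t-N}=\sigma_tS_t,\qquad\sigma_t=\frac{4J}c\cdot\frac{A_{2N}}{A_t}\in\Big[\frac{4J}c,\frac{16J}c\Big].$$

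Their norms are at most $16J\Lambda/c$. Allow a total failure probability of $1/20$ over all epochs.

When level $j$ is drawn, query the threshold $\sigma_tc_j\le16J$, and set $Z_{j,t}=4^{-j}W/\sigma_t$. By (3),

$$D_j(S_t,Z_{j,t})\le(\xi\|B\|+\xi^2/2)/\sigma_t^2,\qquad B=\sigma_t(S_t-c_jI).$$

An inverse polynomial $\xi$ makes this at most $\delta_t^2$. Also $2/\sigma_t\le c/(2J)$, so $\hat k_{t-N}\le k_t$. The other steps of Algorithm 1 cost $O(Jd^2)$ per iteration.

**Bounding the cost.** Suppose that an admissible minimizer exists. For the analysis, consider an *ideal run*. It agrees with the trial until the first abort or subroutine failure, and from that iteration on it uses the exact responses $\varphi_j(S_t)$. The ideal run is a valid execution of Algorithm 1, so (5), (14), (21) and (22) apply to it.

By (22), consecutive matrices within an epoch satisfy $\mathbb E\|M_i-M_{i-1}\|\le48J\sqrt r$. Each unit step lies in at most $1+\log_2N$ of the intervals $(i^-,i]$. Hence

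$$\sum_i\mathbb E\|M_i-M_{i^-}\|=\tilde O(N\sqrt r).$$

Since $2\gamma\le1$, Jensen's inequality gives $\sum_i\mathbb E\|M_i-M_{i^-}\|^{2\gamma}=\tilde O(Nr^\gamma)$.

Combine this with (5) and (17). The expression (19), summed over the epochs of the ideal run, has expectation bounded by (16). We abort the trial if its operation count exceeds $20$ times this bound.

By Markov's inequality, the ideal run exceeds this budget with probability at most $1/20$. By (21) and $\|G^*\|\le\|G_1\|+L\rho$, it exceeds $\Lambda$ with probability at most $1/20$. Including subroutine failures, the trial finishes and equals the ideal run with probability at least $17/20$.

**Certifying the output.** At the end of the trial, consider

$$\mu^\circ=\min_{U\succeq0}\mu_n(U,0,\dots,0)=\sum_ta_t\ell_t(0)-\tfrac12\|(S_n-cI)_+\|^2 .$$

Applying (18) to the full matrix $(S_n-cI)/c$ gives a number $\hat\mu\in[\mu^\circ-\rho^2,\mu^\circ]$ in $\tilde O(d^\omega)$ operations. Put

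$$V=A_nF(X_n)-\hat\mu+3\rho^2 .$$

Return $X_n$ if $V\le\epsilon A_n$. Otherwise, or after an abort, the trial fails.

For every admissible $U$ we have $\mu^\circ\le A_nF(U)+h_0(U)\le A_nf(U)+3\rho^2$. By (8), $X_n\succeq0$, since every answer $W$ is PSD. Thus $V\ge A_n(f(X_n)-f(U))$. A returned matrix is therefore always correct, whether or not a subroutine has failed or a minimizer exists.

If an admissible minimizer exists, then $V\ge0$. In the ideal run, $\mu^\circ\ge\mu_n^*$ gives $V\le\Psi_n+4\rho^2$, and so $\mathbb EV\le5\rho^2$ by (14). Since $\epsilon A_n\ge50\rho^2$, the final test fails with probability at most $1/10$.

A trial therefore succeeds with probability at least $17/20-1/10=3/4$. Running $\lceil\log_4(1/\zeta)\rceil$ independent trials proves Theorem 2. □
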